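\documentclass[12pt,twoside]{article}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\R{\mathbb{R}}
\def\dd{\,\mathrm{d}}
\def\mcalS{\mathcal{S}}
\def\mcalE{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\Large\textbf{Sharp Frobenius Norm Inequalities for Zonal Polynomials and the High-Dimensional Bingham Distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $d \ge 2$, let $C_\kappa(\Sigma)$ be the zonal polynomial of a $d \times d$ symmetric matrix $\Sigma$, indexed by a partition $\kappa$ of $n$. We ask when the identity matrix maximizes $|C_\kappa(\Sigma)|$ among all matrices of the same Frobenius norm. For every $d$ and $\kappa$ we show that the dividing line is $n = \min\{\delta^2,\delta^3/d\}$, up to absolute constants, where $\delta = \kappa_1 - \kappa_d$. For $n = o(d^2)$ we locate the transition asymptotically, by means of an explicit critical dimension $D(\kappa)$; for partitions with one part it occurs at $n \sim 1.2426\,d^{1/2}$. We prove the same theorems for the Schur polynomials. We also find the exact maximum, over the ball $\|\Sigma\| \le \rho$, of the error made in truncating after $m$ terms the zonal polynomial series for the Bingham normalizing constant or for its gradient. The maximum is a tail of the scalar exponential series in a region which is, asymptotically, the rectangle $m < 1.2426\,d^{1/2}$, $\rho < d/2$, and neither side of the rectangle can be enlarged.

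\smallskip
\noindent
{\em Running head}: Sharp Inequalities for Zonal Polynomials.
\end{abstract}

\section{Introduction}
\label{sec_intro}

Let $d \ge 2$, and let $\dd x$ be the uniform probability measure on the unit sphere $\mcalS^{d-1} \subset \R^d$. The \textit{Bingham distribution} \cite{Bingham} with symmetric matrix parameter $\Sigma$ has density proportional to $\exp(x'\Sigma x)$, and its normalizing constant has the expansion
\begin{equation}
\label{eq_Psi}
\Psi_d(\Sigma) = \int_{\mcalS^{d-1}} \exp(x'\Sigma x) \dd x = \sum_{k=0}^\infty \frac{1}{k!} \frac{C_{(k)}(\Sigma)}{C_{(k)}(I_d)},
\end{equation}
where $C_\kappa$ denotes the zonal polynomial indexed by a partition $\kappa$; see Muirhead \cite[Chapter 7]{Muirhead}. Bagyan and Richards \cite{BR1} estimated the terms and the tails of \eqref{eq_Psi} using only the Frobenius norm, $\|\Sigma\| = [\tr(\Sigma^2)]^{1/2}$, and in \cite{BR2} they did the same for all partitions and for the matrix Bingham distributions. Their estimates, which rest on power sum inequalities of Reznick \cite{Reznick}, have the form
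\begin{equation}
\label{eq_basic}
\frac{|C_\kappa(\Sigma)|}{C_\kappa(I_d)} \le M \, \big(d^{-1/2}\|\Sigma\|\big)^{n},
\end{equation}
where $n$ is the degree of $C_\kappa$, and their closed-form constants $M$ grow roughly like $(n!)^{1/2}$. At a scalar matrix, on the other hand, \eqref{eq_basic} is an equality with $M=1$.

In this article we ask whether the scalar matrices are in fact the worst case. For which $\kappa$ and $d$ does \eqref{eq_basic} hold for all $\Sigma$ with $M = 1$? And when is the error of the truncated series \eqref{eq_Psi} largest, over a Frobenius ball, at a scalar matrix?

The first question compares the ``zonal mean'' of the eigenvalues with their quadratic mean. We refer to Cuttler, Greene, and Skandera \cite{CGS}, Sra \cite{Sra}, McSwiggen and Novak \cite{MN}, and McSwiggen and Sahi \cite{MS} for the majorization inequalities that compare two normalized Schur, zonal, or Jack polynomials with each other. The work closest to ours is that of Brazitikos and Pandis \cite{BP} on the complete homogeneous symmetric polynomials $h_k$, i.e., the Schur polynomials with one part. They proved that $h_k$ is maximized on a Euclidean sphere at a vector with equal coordinates if $k \le 4$, and that for every $k$ a maximizer has the form $(s,t,\ldots,t)$, with $(s,t)$ determined by a root of an explicit polynomial. As far as we know, the degree at which equal coordinates cease to be optimal has not been found, and the problem has not been studied for general partitions.

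Our main tool is a comparison of Haar and Gaussian matrices through Jensen's inequality, a standard device for which we refer to Tropp \cite{Tropp}. The mechanism behind the transition, in which each large part of $\kappa$ is paired with one outlying eigenvalue, is familiar from the asymptotics of spherical integrals of low rank; see Guionnet and Ma\"ida \cite{GM}, Guionnet and Husson \cite{GH}, and Husson and Ko \cite{HK}. Asymptotics on a logarithmic scale cannot by themselves show that a constant is exactly $1$, and we prove directly the estimates that we need.

In Section \ref{sec_zonal}, we treat the first question. Theorem \ref{th_all} answers it, up to absolute constants, for all partitions and dimensions. Theorem \ref{th_sharp} gives the asymptotically exact threshold when $n = o(d^2)$, along with the exponential growth rate of the best constant $M$.

In Section \ref{sec_remainder}, we treat the second question. Theorem \ref{th_remainder} gives the exact worst-case errors under an explicit condition, also for the matrix Bingham distributions, and Theorem \ref{th_rectangle} finds the asymptotic region in which those formulas hold on the sphere.

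In Section \ref{sec_implications}, we compare the exact errors with the earlier bounds and discuss the choice of the number of terms. The proofs are collected in Appendix \ref{sec_appendix}.

\section{Sharp bounds for the zonal polynomials}
\label{sec_zonal}

We treat the real and complex cases together. In the real case, set $\alpha = 2$, let $\Sigma$ be symmetric, and let $H$ be a Haar-distributed $d \times d$ orthogonal matrix. In the complex case, set $\alpha = 1$, let $\Sigma$ be Hermitian, and let $H$ be Haar unitary; then $C_\kappa(\Sigma)$ is a positive multiple of the Schur polynomial of the eigenvalues. We denote the eigenvalues by $\lambda_1 \ge \cdots \ge \lambda_d$, the conjugate transpose of $H$ by $H^*$, and the positive semidefinite order by $\succeq$.

Let $\kappa = (\kappa_1,\ldots,\kappa_d)$ be a partition, $\kappa_1 \ge \cdots \ge \kappa_d \ge 0$, of weight $n = \kappa_1 + \cdots + \kappa_d \ge 1$. Its $c$th \textit{column} has length $\ell_c = \#\{j : \kappa_j \ge c\}$. Writing $\det_j$ for the $j$th leading principal minor, we have James' integral formula,
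\begin{equation}
\label{eq_James}
\Omega_\kappa(\Sigma) := \frac{C_\kappa(\Sigma)}{C_\kappa(I_d)} = \E\, \Delta_\kappa(H^*\Sigma H), \qquad \Delta_\kappa(S) = \prod_{c=1}^{\kappa_1} {\det}_{\ell_c}(S);
\end{equation}
see Gross and Richards \cite[Theorem 4.8]{Gross} or \cite[Eq.~(5.1)]{BR2}. By \eqref{eq_James} and the Cauchy--Binet formula, $\Omega_\kappa$ is a polynomial in the eigenvalues with nonnegative coefficients, homogeneous of degree $n$, and of degree at most $\kappa_1$ in each eigenvalue. Hence the best constant in \eqref{eq_basic},
$$
M_d(\kappa) = \max\{|\Omega_\kappa(\Sigma)| : \|\Sigma\|^2 = d\} \ge 1,
$$
is attained at some $\Sigma \succeq 0$. We call $\kappa$ \textit{isotropic} in dimension $d$ if $M_d(\kappa) = 1$.

We begin with two constraints on a maximizer other than $I_d$.

\begin{proposition}
\label{prop_gap}
Suppose that $\Sigma \succeq 0$, $\|\Sigma\|^2 = d$, and $\Sigma \ne I_d$. If $\Omega_\kappa(\Sigma) \ge 1$, then $\lambda_1 > d/(\alpha\kappa_1)$. If $\Omega_\kappa(\Sigma) = M_d(\kappa)$, then also $\lambda_1^2 \le d\kappa_1/n$.
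\end{proposition}

Thus, when $\kappa_1 = o(d)$, the identity can only be overtaken by a matrix with a very large eigenvalue. The two constraints are incompatible if $\alpha^2\kappa_1^3 \le dn$. Refining this observation gives a criterion of the correct order for every partition.

\begin{theorem}
\label{th_all}
Let $d \ge 2$, let $\kappa$ be any partition of $n$ with at most $d$ parts, and let $\delta = \kappa_1 - \kappa_d$.

\noindent{\rm (i)} If $n \ge \min\{\alpha\delta^2, \alpha^2\delta^3/d\}$, then $\kappa$ is isotropic, and $I_d$ is the only positive semidefinite maximizer.

\noindent{\rm (ii)} If $n \le 10^{-6}\min\{\delta^2, \delta^3/d\}$, then $\kappa$ is not isotropic.
\end{theorem}

We have made no attempt to optimize the number $10^{-6}$. To state the sharp threshold, define for $u \ge 0$
\begin{equation}
\label{eq_g}
g(u) = \max_{y \ge 0}\, [\log(1+uy) - y] =
\begin{cases}
0, & u \le 1 \\
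\log u - 1 + u^{-1}, & u > 1
\end{cases}.
\end{equation}
For a finite sequence $t = (t_1,t_2,\ldots)$ of nonnegative numbers, with Euclidean norm $\|t\|$, set
\begin{equation}
\label{eq_D}
\Gamma_\kappa(t) = \exp\Big(\frac{2}{n}\sum_j \kappa_j\, g(\alpha\kappa_j t_j)\Big), \qquad
D(\kappa) = \sup_{t \ne 0} \frac{\Gamma_\kappa(t) - 1}{\|t\|^2},
\end{equation}
where $\kappa$ and $t$ are padded with zeros as needed. The number $D(\kappa)$ depends on the nonzero parts of $\kappa$ but not on $d$, and we call it the \textit{critical dimension} of $\kappa$.

\begin{theorem}
\label{th_sharp}
For each $d$, let $\kappa$ be a partition with at most $d$ parts, and suppose that $n = o(d^2)$ as $d \to \infty$.

\noindent{\rm (i)} If $\limsup D(\kappa)/d < 1$, then $\kappa$ is isotropic for all sufficiently large $d$.

\noindent{\rm (ii)} If $\liminf D(\kappa)/d > 1$, then $M_d(\kappa) > 1$ for all sufficiently large $d$.

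\noindent{\rm (iii)} If $D(\kappa) = O(d)$, then
\begin{equation}
\label{eq_rate}
[M_d(\kappa)]^{2/n} = \sup_t \frac{\Gamma_\kappa(t)}{1 + d\|t\|^2} + o(1).
\end{equation}
\end{theorem}

When $n$ is of order $d^2$ or larger, we know the threshold only up to the constants in Theorem \ref{th_all}.

The size of $D(\kappa)$ is described by the constants
\begin{equation}
\label{eq_constants}
\begin{gathered}
\beta_1 = \max_{u>0} \frac{e^{2g(u)}-1}{u^2} \simeq 0.1619, \qquad
\beta_2 = \max_{u>0} \frac{2g(u)}{u^2} \simeq 0.1014, \\
\beta_3 = \min_{s>0} \frac{s}{\log(1+s^2)} = (4\beta_1)^{-1/2} \simeq 1.2426.
\end{gathered}
\end{equation}
We show in Lemma \ref{lem_D} that, for every $\kappa$,
\begin{equation}
\label{eq_D_bounds}
\beta_2\, \alpha^2 \kappa_1^3/n \le D(\kappa) \le \beta_1\, \alpha^2 \kappa_1^3/n,
\end{equation}
with equality on the right for the rectangular partition $(k^p)$, which has $p$ parts equal to $k$. This leads to the following result.

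\begin{corollary}
\label{cor_rect}
Suppose that $1 \le p = o(d)$. For all large $d$ there is an integer $K_d(p)$ such that $(k^p)$ is isotropic if and only if $k \le K_d(p)$, and
$$
K_d(p) \sim \frac{2\beta_3}{\alpha} (pd)^{1/2}, \qquad d \to \infty.
$$
\end{corollary}

Consider the case $p=1$. For $\alpha = 2$, the corollary says that the moment inequality
$$
\Big(\int_{\mcalS^{d-1}} |x'\Sigma x|^k \dd x\Big)^{1/k} \le d^{-1/2}\|\Sigma\|
$$
holds for all $\Sigma$ precisely for the integers $k$ up to $(\beta_3 + o(1))\,d^{1/2}$. For $\alpha=1$, it says that equal coordinates maximize $h_k$ on the unit sphere of $\R^d$ precisely for $k$ up to $(2\beta_3+o(1))\,d^{1/2}$.

\section{Sharp bounds for the remainder terms}
\label{sec_remainder}

In this section all matrices are real. Let $1 \le p \le d$, let $X$ consist of the first $p$ columns of $H$, and let $A$ be a nonzero symmetric $p \times p$ matrix with eigenvalues $a_1,\ldots,a_p$. The normalizing constant of the \textit{matrix Bingham distribution} is \cite[Eq.~(2.2)]{BR2}
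$$
\E \exp\big(\tr(AX'\Sigma X)\big) = \sum_{k=0}^\infty \frac{1}{k!} \sum_{\kappa} C_\kappa(A)\, \Omega_\kappa(\Sigma),
$$
the inner sum being over the partitions of $k$ with at most $p$ parts. Define $f_m(s) = \sum_{k \ge m} s^k/k!$. For $m \ge 1$, the remainder after the terms $k = 0,\ldots,m-1$, and its gradient in $\Sigma$ with respect to the trace inner product, are
\begin{align*}
R_m(A,\Sigma) &= \E\, f_m\big(\tr(AX'\Sigma X)\big), \\
\nabla R_m(A,\Sigma) &= \E \big[ XAX' f_{m-1}\big(\tr(AX'\Sigma X)\big)\big].
\end{align*}
For $p=1$ and $A=1$ we write $R_m(\Sigma)$ and $\nabla R_m(\Sigma)$; these are the remainders studied in \cite{BR1}.

The next proposition is the counterpart for $R_m$ of the description in \cite{BP} of the maximizers of $h_k$. It reduces the search for the worst case to one variable.

\begin{proposition}
\label{prop_Watson}
For all $d \ge 2$, $m \ge 1$, and $\rho > 0$, the maximum of $|R_m(\Sigma)|$ over $\|\Sigma\| \le \rho$ is attained at a matrix with $\|\Sigma\| = \rho$ and $\lambda_1 \ge \lambda_2 = \cdots = \lambda_d \ge 0$.
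\end{proposition}

We now give a condition under which the worst case is scalar. Let
\begin{equation}
\label{eq_aqz}
a = |a_1| + \cdots + |a_p|, \qquad q = a/\max_j |a_j|, \qquad z = a\rho\, d^{-1/2},
\end{equation}
so that $a = q = 1$ for the Bingham distribution on the sphere.

\begin{theorem}
\label{th_remainder}
Suppose that $m \ge 1$, $\rho > 0$, and
\begin{equation}
\label{eq_condition}
m + 2z \le q\big[(d+1)^{1/2} - 1\big].
\end{equation}
Then, for all $\Sigma$ with $\|\Sigma\| \le \rho$,
\begin{equation}
\label{eq_exact}
|R_m(A,\Sigma)| \le f_m(z), \qquad \|\nabla R_m(A,\Sigma)\| \le a\, d^{-1/2} f_{m-1}(z).
\end{equation}
If $A \succeq 0$, then both bounds are attained at $\Sigma = \rho\, d^{-1/2} I_d$.
\end{theorem}

On the sphere we can say, asymptotically, exactly how far \eqref{eq_condition} may be relaxed.

\begin{theorem}
\label{th_rectangle}
Let $p=1$ and $A = 1$, and let $m \ge 1$ and $\rho > 0$ depend on $d$.

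\noindent{\rm (i)} If $\limsup m/d^{1/2} < \beta_3$ and $\limsup \rho/d < 1/2$ then, for all sufficiently large $d$, both inequalities in \eqref{eq_exact} hold throughout the ball $\|\Sigma\| \le \rho$.

\noindent{\rm (ii)} If $\liminf m/d^{1/2} > \beta_3$ or $\liminf \rho/d > 1/2$ then, for all sufficiently large $d$, both inequalities fail at some point of that ball.
\end{theorem}

We note that Theorems \ref{th_remainder} and \ref{th_rectangle} cannot be obtained by bounding the series term by term with $M=1$, since by Theorem \ref{th_all}(ii) only finitely many of the partitions $(k)$ are isotropic in a given dimension.

\section{Implications for applications}
\label{sec_implications}

The growth condition in \cite{BR1} is $\|\Sigma\| \le \gamma_0 d^{r/2}$ with $0 \le r<1$, which corresponds to $z = \gamma_0 d^{-(1-r)/2}$. For fixed $m$, the condition \eqref{eq_condition} holds for all large $d$ whenever $r<2$. For $r<1$ we obtain
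$$
\max |R_m(\Sigma)| = f_m(z) \sim \frac{\gamma_0^m}{m!}\, d^{-m(1-r)/2}.
$$
So the power of $d$ in \cite[Proposition 2.1]{BR1} is the correct one, while the constant given there exceeds the best constant by factors of about $11$, $225$, and $44{,}000$ for $m = 3$, $6$, and $10$, respectively. Table \ref{table_compare} compares the exact maxima with the bounds tabulated in \cite{BR1}; every row satisfies \eqref{eq_condition}.

\begin{table}[!t]
\caption{Bounds from \cite{BR1} and exact maxima, for $(\gamma_0,r) = (1,0.5)$ and $m=3$.}
\label{table_compare}
\centering
\medskip
\begin{tabular}{@{} r cc cc @{}}
\toprule
& \multicolumn{2}{c}{$|R_m(\Sigma)|$} & \multicolumn{2}{c}{$\|\nabla R_m(\Sigma)\|$} \\
$d$ & Bound & Maximum & Bound & Maximum \\
\midrule
25    & 0.15887 & 0.01673 & 0.12306 & 0.02335 \\
100   & 0.05617 & 0.00571 & 0.03077 & 0.00557 \\
1000  & 0.00999 & 0.00098 & 0.00308 & 0.00053 \\
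10000 & 0.00178 & 0.00017 & 0.00031 & 0.00005 \\
62501 & 0.00045 & 0.00004 & 0.00005 & 0.00001 \\
\bottomrule
\end{tabular}
\end{table}

For $r=1$ the maximal error is eventually equal to $f_m(\gamma_0)$. Hence the restriction $r<1$ is necessary if a fixed number of terms is to give an error tending to zero on the whole ball. The worst case in \eqref{eq_exact} represents the uniform distribution, which suggests removing the trace before truncating, by means of the identity $\Psi_d(\Sigma + bI_d) = e^b\Psi_d(\Sigma)$. The bounds \eqref{eq_exact} remain valid for matrices of trace zero, but we do not claim that they are sharp there.

Finally, consider the choice of $m$ for a given tolerance $\epsilon$. Let $m$ be the least positive integer with $f_m(z) \le \epsilon$. No smaller value achieves the tolerance on the whole ball, and this value does achieve it whenever \eqref{eq_condition} holds. For $1<r<2$, Stirling's formula then shows that $(e + o(1))\gamma_0 d^{(r-1)/2}$ terms are necessary and sufficient. For example, take $d = 62{,}501$, the dimension of the brain surface data of Dryden \cite{Dryden}, and $(\gamma_0,r) = (1,1.5)$. Then $z \simeq 15.81$, and the number of terms required for $\epsilon = 10^{-5}$ is exactly $52$.

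\appendix

\section{Appendix: Proofs}
\label{sec_appendix}

Let $P_j$ be the orthogonal projection onto the first $j$ coordinates. We use repeatedly two inequalities, which are proved in Lemma \ref{lem_Haar}. First, if $0 \preceq W \preceq I_d$ and $I_d - B$ is positive definite, then
\begin{equation}
\label{eq_Laplace}
\E \exp\Big(\frac{d}{\alpha}\tr(WH^*BH)\Big) \le [\det(I_d - B)]^{-(\tr W)/\alpha}.
\end{equation}
Second, if $x$ is uniformly distributed on the unit sphere of a real ($\alpha=2$) or complex ($\alpha=1$) space of dimension at most $d$, then
\begin{equation}
\label{eq_tail}
\Prob(|x_1|^2 \ge y) \ge d^{-1}(1-y)^{d/\alpha}, \qquad 0 \le y < 1.
\end{equation}

\subsection{The proofs of Proposition \ref{prop_gap} and Theorem \ref{th_all}}

\noindent
\textit{Proof of Proposition \ref{prop_gap}}:
Let $\delta = \kappa_1-\kappa_d$. If $\delta = 0$, then $\Omega_\kappa(\Sigma) = (\det\Sigma)^{\kappa_1} < 1$ by the arithmetic-geometric mean inequality, and there is nothing to prove. Let $\delta \ge 1$, and set
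$$
\tau = \alpha\delta/d, \qquad \zeta = 1 - d\kappa_d/n \in (0,1].
$$
We shall prove the implication
\begin{equation}
\label{eq_subcritical}
\tau(\lambda_1 - 1 + \zeta) \le 1 \quad \Longrightarrow \quad \Omega_\kappa(\Sigma) < 1.
\end{equation}
Since $\delta \le \kappa_1$ and $\zeta \le 1$, this contains the first assertion.

Put $\xi_i = \lambda_i - 1$. The condition $\|\Sigma\|^2 = d$ reads $\sum_i (\xi_i + \tfrac12\xi_i^2) = 0$, and in particular $\xi_1 > 0$. The partition $\kappa$ has $\kappa_d$ columns of length $d$ and $\delta$ shorter columns. Let $W = \delta^{-1}\sum_{c > \kappa_d} P_{\ell_c}$, so that $0 \preceq W \preceq I_d$ and $\tr W = n\zeta/\delta$. For $S \succeq 0$ we have $\det_j(S) \le \exp \tr[P_j(S - I_d)]$, and therefore
$$
\Delta_\kappa(H^*\Sigma H) \le \exp\Big(\kappa_d \sum_i \xi_i + \delta \tr[WH^*(\Sigma - I_d)H]\Big).
$$
The hypothesis of \eqref{eq_subcritical} gives $\tau\xi_1 < 1$, so we may apply \eqref{eq_Laplace} with $B = \tau(\Sigma - I_d)$. This yields
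$$
\Omega_\kappa(\Sigma) \le \exp\Big(\frac{n}{d}\sum_i \Big[(1-\zeta)\xi_i - \frac{\zeta}{\tau}\log(1-\tau\xi_i)\Big]\Big) = \exp\Big(-\frac{n}{d}\sum_i \psi(\xi_i)\Big),
$$
where $\psi(\xi) = \tfrac12\xi^2 + \zeta\xi + (\zeta/\tau)\log(1-\tau\xi)$. Now $\psi(0) = 0$, and
$$
\psi'(\xi) = \xi\, \frac{1 - \tau(\xi+\zeta)}{1-\tau\xi}
$$
has the sign of $\xi$ for all $\xi < \xi_1$. Hence $\psi(\xi_i) \ge 0$ for all $i$ and $\psi(\xi_1) > 0$, which proves \eqref{eq_subcritical}.

If $\Sigma$ is a maximizer then, by homogeneity, the function $\log\Omega_\kappa - \tfrac12 n\log\sum_i\lambda_i^2$ has vanishing derivative at $\Sigma$ with respect to $\lambda_1$. Thus
$$
\frac{n\lambda_1^2}{d} = \frac{\lambda_1}{\Omega_\kappa}\frac{\partial\Omega_\kappa}{\partial\lambda_1} \le \kappa_1,
$$
because $\Omega_\kappa$ has nonnegative coefficients and degree at most $\kappa_1$ in $\lambda_1$.
$\Box$

\bigskip

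\noindent
\textit{Proof of Theorem \ref{th_all}}:
The case $\delta=0$ was settled above, so let $\delta \ge 1$ and put $u = d\delta/n$.

(i) Suppose that $\Sigma \succeq 0$ is a maximizer and $\Sigma \ne I_d$. By Proposition \ref{prop_gap}, $\lambda_1^2 \le d\kappa_1/n = u+1-\zeta$. Also $\zeta \le \min\{1,u\}$, since $n - d\kappa_d \le d\delta$. The function $\zeta \mapsto (u+1-\zeta)^{1/2} - 1 + \zeta$ is increasing on $[0,\min\{1,u\}]$, and its value at the right endpoint is $\min\{u,u^{1/2}\}$. Therefore
$$
\tau(\lambda_1-1+\zeta) \le \min\{\tau u, \tau u^{1/2}\} = \min\Big\{\frac{\alpha\delta^2}{n}, \Big(\frac{\alpha^2\delta^3}{dn}\Big)^{1/2}\Big\} \le 1.
$$
Then \eqref{eq_subcritical} gives $M_d(\kappa) < 1$, a contradiction.

(ii) For $t > -1$, let $\Sigma_t = I_d + tP_1$. With $H = (h_{i,j})$, we have
$$
{\det}_j(H^*\Sigma_t H) = 1 + t\sum_{i \le j}|h_{1,i}|^2.
$$
Since $\|\Sigma_t\|^2/d = 1 + (2t+t^2)/d$, homogeneity gives
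\begin{equation}
\label{eq_test}
\log M_d(\kappa) \ge \log\Omega_\kappa(\Sigma_t) - \frac{n}{d}\big(t + \tfrac12 t^2\big).
\end{equation}

Suppose first that $u \ge 1600$. Take $t = u^{1/2}$ and $y = \delta/(\delta+d)$. The term subtracted in \eqref{eq_test} is at most $3\delta/2$. The hypothesis and the inequality $n \ge \delta$ give $\delta^2 \ge 10^6 d$, whence $\log d \le \delta/2$. By \eqref{eq_tail}, the event $|h_{1,1}|^2 \ge y$ has probability at least $d^{-1}(1+\delta/d)^{-d} \ge e^{-3\delta/2}$. On this event each minor is at least $1+ty$, and
$$
(ty)^2 \ge \tfrac14\min\{u, \delta^3/(dn)\} \ge 400.
$$
Hence $\log M_d(\kappa) \ge \delta(\log 21 - 3) > 0$.

Suppose next that $u < 1600$, so that $d\kappa_1 \le n + d\delta < 1601\,n$. Take $|t| = \delta/(12\kappa_1) \le 1/12$. If $n/d \le \kappa_d + \delta/2$, let $t>0$ and $\nu = \kappa_d + 3\delta/4$; on the event $|h_{1,1}|^2 \ge 3/4$, every minor is at least $1+3t/4 \ge (1+t)^{3/4}$. Otherwise, let $t<0$ and $\nu = \kappa_d + \delta/4$; on the event $|h_{1,d}|^2 \ge 3/4$, every minor of order less than $d$ is at least $1 + t/4 \ge (1+t)^{1/4}$. In both cases the minor of order $d$ equals $1+t$, the event has probability at least $d^{-1}4^{-d} \ge e^{-2d}$, and $(\nu - n/d)\,t \ge \delta|t|/4$. Thus $\Omega_\kappa(\Sigma_t) \ge e^{-2d}(1+t)^\nu$. Using $\log(1+t) \ge t - t^2$ in \eqref{eq_test}, we obtain
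$$
\log M_d(\kappa) \ge \tfrac14\delta|t| - \tfrac32\kappa_1t^2 - 2d = \frac{\delta^2}{96\kappa_1} - 2d,
$$
which is positive because $\delta^2 \ge 10^6 n > 192\,d\kappa_1$.
$\Box$

\subsection{The proofs of Theorem \ref{th_sharp} and Corollary \ref{cor_rect}}

Write $k = \kappa_1$. The main case of the theorem is that in which $n = o(d^2)$ and $k^3/(dn)$ tends to a finite positive limit. We call this the \textit{critical case}. Since $n \ge k$, in the critical case we have
\begin{equation}
\label{eq_critical}
k = o(d), \qquad n = o(k^2), \qquad d = O(k^2).
\end{equation}
We first evaluate $\Omega_\kappa$ at a matrix with $N$ outlying eigenvalues. It is essential that the error in the exponent be proportional to $N$.

\begin{lemma}
\label{lem_spikes}
In the critical case, let $1 \le N \le d$, $t_1 \ge \cdots \ge t_N > 0$, and $T = \diag(dt_1,\ldots,dt_N,0,\ldots,0)$. Then, uniformly in $N$ and $t$,
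\begin{equation}
\label{eq_spike_lower}
\log\Omega_\kappa(I_d+T) \ge \sum_{j=1}^N \kappa_j\, g(\alpha\kappa_jt_j) - o(Nk).
\end{equation}
Also, uniformly in $N$ and in $t$ such that $kt_1$ is bounded by a fixed constant,
\begin{equation}
\label{eq_spike_upper}
\log\Omega_\kappa(I_d+T) \le \sum_{j=1}^N \kappa_j\, g(\alpha\kappa_jt_j) + o(Nk).
\end{equation}
\end{lemma}

\noindent\textit{Proof.}\ \
Let $\Sigma = I_d+T$, and let $G$ be a $d \times d$ matrix of independent standard (real or complex) normal variables, with columns $G_1,\ldots,G_d$. We may write $G = HU$, where $U$ is upper triangular and independent of $H$. Then $\Delta_\kappa(G^*\Sigma G) = \Delta_\kappa(H^*\Sigma H)\Delta_\kappa(U^*U)$, so
$$
\Omega_\kappa(\Sigma) = \E\,\Delta_\kappa(G^*\Sigma G)\big/\E\,\Delta_\kappa(G^*G).
$$
By the Gram--Schmidt process, $\Delta_\kappa(G^*\Sigma G) = \prod_j \|\Pi_j\Sigma^{1/2}G_j\|^{2\kappa_j}$, where $\Pi_j$ projects onto the orthogonal complement of $\Sigma^{1/2}G_1,\ldots,\Sigma^{1/2}G_{j-1}$. By Cauchy's interlacing theorem, the $d-j+1$ nonzero eigenvalues of $\Pi_j\Sigma\Pi_j$ are at least $\lambda_j,\ldots,\lambda_d$, respectively. Integrating over $G_d,\ldots,G_1$ in turn, we obtain
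$$
\E\,\Delta_\kappa(G^*\Sigma G) \ge \prod_{j=1}^d \E\Big(\sum_{i=j}^d \lambda_i|Z_i|^2\Big)^{\kappa_j},
$$
with $Z_1,\ldots,Z_d$ independent standard normal variables, and equality holds when $\Sigma$ is replaced by $I_d$. On dividing and passing to polar coordinates, we find that
$$
\Omega_\kappa(I_d+T) \ge \prod_{j=1}^N \E\big(1 + dt_j|x^{(j)}_1|^2\big)^{\kappa_j},
$$
where $x^{(j)}$ is a uniform unit vector in dimension $d-j+1$. Each factor is at least $1$. If $\alpha\kappa_jt_j > 1$, we apply \eqref{eq_tail} with $y = (\alpha\kappa_j - t_j^{-1})/d \le \alpha k/d$. The logarithm of the $j$th factor is then at least
$$
\kappa_j\log(1+dt_jy) + \frac{d}{\alpha}\log(1-y) - \log d = \kappa_j\,g(\alpha\kappa_jt_j) - O(k^2/d) - \log d.
$$
By \eqref{eq_critical} the last two terms are $o(k)$, and \eqref{eq_spike_lower} follows.

For the upper bound, let $L = \lceil n^{1/2}\rceil$, which is $o(k)$, and let $W = L^{-1}\sum_{c \le L}P_{\ell_c}$. Then $0 \preceq W \preceq I_d$ and $\tr W \le n/L \le L$. Denote by $T_0$, $Y_c$, and $Y$ the leading $N \times N$ blocks of $T$, $HP_{\ell_c}H^*$, and $HWH^*$, respectively. Then
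$$
\Delta_\kappa(H^*\Sigma H) = \prod_{c=1}^k \det\big(I_N + T_0^{1/2}Y_cT_0^{1/2}\big).
$$
Let $y_1 \ge \cdots \ge y_N$ be the eigenvalues of $Y$, and let $s_1 \ge \cdots \ge s_N$ be those of $T_0^{1/2}YT_0^{1/2}$. By the concavity of $\log\det$, the product of the factors with $c \le L$ is at most $\prod_{j \le N}(1+s_j)^L$. If $c > L$, then $Y_c \preceq Y$ and $Y_c$ has rank at most $\ell_c$, so the $c$th factor is at most $\prod_{j \le \min\{N,\ell_c\}}(1+s_j)$.

Horn's inequalities \cite[Section 9.H]{MOA} state that $\prod_{j \le i}s_j \le \prod_{j \le i}(dt_jy_j)$ for every $i$. Since $\log(1+e^x)$ is convex and increasing, they imply that $\prod_{j \le i}(1+s_j) \le \prod_{j\le i}(1+dt_jy_j)$ for every $i$. Put $k_j = \max\{\kappa_j,L\}$ and $\theta = 1 - L/k$. Collecting the factors and then using \eqref{eq_g}, we obtain
$$
\Delta_\kappa(H^*\Sigma H) \le \prod_{j=1}^N (1+dt_jy_j)^{k_j} \le \exp\Big(\sum_{j=1}^N k_j\,g(\alpha k_jt_j/\theta) + \frac{\theta d}{\alpha}\tr Y\Big).
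$$
As $\tr Y = \tr(WH^*P_NH)$, the inequality \eqref{eq_Laplace} with $B = \theta P_N$ gives
$$
\log\E\exp\Big(\frac{\theta d}{\alpha}\tr Y\Big) \le NL\log(k/L) = o(Nk).
$$
Finally, $0 \le k_j - \kappa_j \le L = o(k)$, $\theta \to 1$, the numbers $kt_j$ are bounded, and the function $(x,u) \mapsto x\,g(xu)$ is uniformly continuous on bounded sets. Hence $k_j\,g(\alpha k_jt_j/\theta) = \kappa_j\,g(\alpha\kappa_jt_j) + o(k)$ uniformly in $j$, and \eqref{eq_spike_upper} follows.
$\Box$

\bigskip

\noindent
\textit{Proof of Theorem \ref{th_sharp}}:
Denote the supremum in \eqref{eq_rate} by $\Lambda$. By \eqref{eq_D}, $1 \le \Lambda \le \max\{1,D(\kappa)/d\}$. It suffices to prove each assertion along any subsequence on which $k^3/(dn)$ has a limit in $[0,\infty]$.

If the limit is $0$, then $D(\kappa)/d \to 0$ by \eqref{eq_D_bounds}, and eventually $M_d(\kappa) = \Lambda = 1$ by Theorem \ref{th_all}(i). If the limit is $\infty$, then $D(\kappa)/d \to \infty$ and only (ii) is at issue. Here $n = o(d^2)$ gives $\kappa_d \le n/d = o(k)$ and $k^2/n \to \infty$, so Theorem \ref{th_all}(ii) applies. We may therefore assume the critical case. Below, $o(\sigma)$ denotes $\sigma$ times a quantity that tends to zero as $d \to \infty$, uniformly in $\sigma$.

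\smallskip
\textit{The upper bounds.} Fix $\eta \in (0,1)$. Suppose that $M_d(\kappa) > 1$, and let $\Sigma \succeq 0$ be a maximizer. Let $N$ be the number of its eigenvalues that exceed $\lambda_* = \eta d/(2\alpha k)$, and note that $\lambda_* \to \infty$. By Proposition \ref{prop_gap}, $N \ge 1$. Put $\sigma = d^{-1}\sum_{j \le N}\lambda_j^2 \in (0,1]$. Since $N \le d\sigma/\lambda_*^2$, we have
\begin{equation}
\label{eq_N}
N/d = o(\sigma), \qquad Nk/n = O(\sigma).
\end{equation}
Define $b>0$ by
\begin{equation}
\label{eq_b}
b^2 = \max\Big\{\eta^2, \frac{(1-\sigma)d}{d-N}\Big\} = \max\{\eta^2, 1 - \sigma + o(\sigma)\}.
\end{equation}

We claim that replacing each of $\lambda_{N+1},\ldots,\lambda_d$ by $b$ does not decrease $\Omega_\kappa$. To see this, we use the branching rule (Macdonald \cite[Chapter VI, Sections 7 and 10]{Macdonald}),
$$
C_\kappa(\lambda_1,\ldots,\lambda_d) = \sum_\mu C_{\kappa/\mu}(\lambda_1,\ldots,\lambda_N)\, C_\mu(\lambda_{N+1},\ldots,\lambda_d),
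$$
where $\mu$ ranges over the partitions with at most $d-N$ parts such that $\mu_j \le \kappa_j$ for all $j$, and each $C_{\kappa/\mu}$ is a polynomial with nonnegative coefficients. If the quadratic mean of $\lambda_{N+1},\ldots,\lambda_d$ is less than $\eta$, first increase these numbers, none of them beyond $\lambda_*$, until it equals $\eta$. In either case their quadratic mean is now $b$, and $\lambda_*/b \le d/(2\alpha k) \le (d-N)/(\alpha k)$ for large $d$. Since $\mu_1 \le k$, Proposition \ref{prop_gap} in dimension $d-N$ gives $C_\mu(\lambda_{N+1},\ldots,\lambda_d) \le C_\mu(b,\ldots,b)$ for every $\mu$ in the sum. This proves the claim.

It follows that $M_d(\kappa) \le b^n\,\Omega_\kappa(I_d+T)$, where $T$ is formed from $t_j = \lambda_j/(bd)$, $j \le N$. Here $d\|t\|^2 = \sigma/b^2$, and $kt_1 \le \eta^{-1}[k^3/(dn)]^{1/2}$ by Proposition \ref{prop_gap}. Hence, by \eqref{eq_spike_upper} and \eqref{eq_N},
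\begin{equation}
\label{eq_M_upper}
[M_d(\kappa)]^{2/n} \le e^{o(\sigma)}\, b^2\,\Gamma_\kappa(t).
\end{equation}

To prove (i), let $D(\kappa) \le (1-\epsilon)d$ with $0 < \epsilon < 1$, and take $\eta^2 = \epsilon/2$. By \eqref{eq_D} and \eqref{eq_b},
$$
b^2\,\Gamma_\kappa(t) \le b^2 + (1-\epsilon)\sigma \le 1 - \tfrac12\epsilon\sigma
$$
for large $d$. Then \eqref{eq_M_upper} contradicts $M_d(\kappa) > 1$. For (iii), we have $b^2\,\Gamma_\kappa(t) \le \Lambda(b^2+\sigma) \le \Lambda(1+\eta^2+o(1))$. As $\Lambda$ is bounded and $\eta$ is arbitrary, $[M_d(\kappa)]^{2/n} \le \Lambda + o(1)$; this holds trivially also when $M_d(\kappa) = 1$.

\smallskip
\textit{The lower bounds.} The derivative of $\kappa_j\,g(\alpha\kappa_js)$ with respect to $s$ is $\max\{0,\kappa_j/s - 1/(\alpha s^2)\}$, which is nondecreasing in $\kappa_j$. Therefore arranging the entries of $t$ in decreasing order does not decrease $\Gamma_\kappa(t)$. If we then delete the entries with $\alpha\kappa_jt_j \le 1$, which form a final segment, $\Gamma_\kappa(t)$ is unchanged and $\|t\|$ does not increase. We call the resulting sequence \textit{reduced}.

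Let $t$ be reduced, with $N \ge 1$ entries, and now put $\sigma = d\|t\|^2$. Each entry exceeds $1/(\alpha k)$, so $N \le \alpha^2k^2\sigma/d$ and $\sum_j t_j \le \alpha k\sigma/d$. Thus $Nk/n = O(\sigma)$ and $\|I_d+T\|^2/d = 1 + \sigma + o(\sigma)$. By \eqref{eq_spike_lower} and homogeneity,
\begin{equation}
\label{eq_M_lower}
[M_d(\kappa)]^{2/n} \ge e^{-o(\sigma)}\,\frac{\Gamma_\kappa(t)}{1+\sigma}.
\end{equation}
To keep $\sigma$ bounded, we note that $ug'(u) \le 1$, and hence, for every $t$,
\begin{equation}
\label{eq_scaling}
\Gamma_\kappa(st) \ge s^2\,\Gamma_\kappa(t), \qquad 0 < s \le 1.
\end{equation}

To prove (ii), let $D(\kappa) > (1+2\epsilon)d$, and choose $t \ne 0$ with $\Gamma_\kappa(t) \ge 1 + (1+2\epsilon)\sigma$. If $\sigma > 1/\epsilon$, rescale $t$ so that $\sigma = 1/\epsilon$. By \eqref{eq_scaling}, in either case we have
$$
0 < \sigma \le 1/\epsilon, \qquad \Gamma_\kappa(t) \ge 1 + (1+\epsilon)\sigma.
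$$
These properties persist when $t$ is reduced. For large $d$, the right-hand side of \eqref{eq_M_lower} then exceeds $1$.

For (iii), fix $\sigma_0 > 0$. By \eqref{eq_scaling}, the supremum of $\Gamma_\kappa(t)/(1+\sigma)$ over $\sigma \le \sigma_0$ is at least $\Lambda\sigma_0/(1+\sigma_0)$. We reduce $t$, apply \eqref{eq_M_lower} (or the bound $M_d(\kappa) \ge 1$, if no entries remain), and let $\sigma_0 \to \infty$. This gives $[M_d(\kappa)]^{2/n} \ge \Lambda - o(1)$.
$\Box$

\bigskip

\noindent
\textit{Proof of Corollary \ref{cor_rect}}:
For $\Sigma \succeq 0$, the quantity $[\Omega_{(k^p)}(\Sigma)]^{1/k}$ is the $L^k$-norm of $\det_p(H^*\Sigma H)$, and so is nondecreasing in $k$. Hence the values of $k$ for which $(k^p)$ is isotropic form an initial segment of the positive integers. If $k \sim s(pd)^{1/2}$ for a fixed $s>0$, then $n = kp = o(d^2)$ and $D((k^p))/d \to \beta_1\alpha^2s^2$. The result follows from Theorem \ref{th_sharp} on taking $s$ on either side of $1/(\alpha\beta_1^{1/2}) = 2\beta_3/\alpha$.
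$\Box$

\subsection{The proofs of Proposition \ref{prop_Watson} and Theorems \ref{th_remainder} and \ref{th_rectangle}}

\noindent
\textit{Proof of Proposition \ref{prop_Watson}}:
We use the classical device of varying three roots with two symmetric functions held fixed. Integrating a Gaussian density in polar coordinates shows that the $k$th term of \eqref{eq_Psi} is a positive multiple, depending only on $k$ and $d$, of the coefficient of $u^k$ in $\prod_i(1-\lambda_iu)^{-1/2}$. In particular, there is a maximizer with $\Sigma \succeq 0$ and $\|\Sigma\| = \rho$.

Suppose that $\lambda_2 > \lambda_d$. For small $\epsilon>0$, the cubic $(x-\lambda_1)(x-\lambda_2)(x-\lambda_d) - \epsilon$ has three positive roots, whose sum of squares is $\lambda_1^2+\lambda_2^2+\lambda_d^2$. Substitute these roots for $\lambda_1,\lambda_2,\lambda_d$. With $\pi(u) = (1-\lambda_1u)(1-\lambda_2u)(1-\lambda_du)$, the factor $[\pi(u)]^{-1/2}$ is replaced by
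$$
[\pi(u) - \epsilon u^3]^{-1/2} = \sum_{j=0}^\infty \binom{2j}{j}\Big(\frac{\epsilon u^3}{4}\Big)^j [\pi(u)]^{-j-1/2}.
$$
This strictly increases every coefficient of degree at least $3$ and leaves the others unchanged, contradicting maximality.
$\Box$

\bigskip

In the next two proofs, $F(s)$ stands for either $f_m(s)$ or $sf_{m-1}(s)$, and $\mcalE(s) = sF'(s)/F(s)$. We show in Lemma \ref{lem_f} that each $f_m$ is log-concave on $(0,\infty)$ and that, for $s>0$,
\begin{equation}
\label{eq_elasticity}
\max\{m,s\} \le \mcalE(s) \le \min\big\{m+s,\ \max\{m,s\} + 2m^{1/2}\big\}.
\end{equation}

\medskip

\noindent
\textit{Proof of Theorem \ref{th_remainder}}:
The statement about equality follows from $X'X = I_p$ and $\E(XAX') = d^{-1}(\tr A)I_d$. To prove the inequalities we may assume that $\Sigma \ne 0$.

For symmetric $S$, write $S_+ = (S^2)^{1/2}$, and let $Y = a^{-1}XA_+X'$. Then $Y \succeq 0$, $\tr Y = 1$, and, by diagonalizing $A$ and $S$, $|\tr(AX'SX)| \le a\tr(S_+Y)$. Choose a symmetric $U$ with $\|U\|=1$ and $\|\nabla R_m(A,\Sigma)\| = \tr[U\,\nabla R_m(A,\Sigma)]$. Then $|R_m(A,\Sigma)|$ and $\rho\|\nabla R_m(A,\Sigma)\|$ are at most $\E\,\phi(Y)$, where, respectively,
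$$
\phi(Y) = f_m\big(a\tr(\Sigma_+Y)\big) \quad \hbox{and} \quad \phi(Y) = a\rho\,\tr(U_+Y)\,f_{m-1}\big(a\tr(\Sigma_+Y)\big).
$$
Both functions $\phi$ are log-concave, and $\phi(Y)>0$ almost surely. We must prove that $\E\,\phi(Y) \le F(z)$ for the corresponding $F$.

We apply the change of measure that underlies the Gibbs variational principle. Let $\widetilde\E$ denote expectation under the law with density $\phi(Y)/\E\,\phi(Y)$, and let $Q = \widetilde\E\, Y$. Then $Q$ is positive definite and $\tr Q = 1$, so the matrix $B = I_d - (dQ)^{-1}$ satisfies $\tr(BQ) = 0$. Apply \eqref{eq_Laplace} with $W$ equal to $qA_+/a$, padded with zeros, and then apply Jensen's inequality:
\begin{align*}
[\det(dQ)]^{q/2} \ge \E\, e^{qd\tr(BY)/2} &= \E\,\phi(Y)\cdot\widetilde\E\exp\big(\tfrac12qd\tr(BY) - \log\phi(Y)\big) \\
&\ge \E\,\phi(Y)/\phi(Q).
\end{align*}

Let $v = \|dQ - I_d\|$ and $w = d^{1/2}\|Q\| = (1+v^2/d)^{1/2}$. By the Cauchy--Schwarz inequality, $\phi(Q) \le F(zw)$. Define
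$$
\omega(\xi) = \xi - \log(1+\xi) = \xi^2\int_0^1\frac{x\dd x}{1+\xi x}, \qquad \xi > -1.
$$
The eigenvalues $\xi_i$ of $dQ-I_d$ sum to zero and are at most $v$, and $\omega(\xi)/\xi^2$ is decreasing. Hence $-\log\det(dQ) = \sum_i\omega(\xi_i) \ge \omega(v)$, and so $\E\,\phi(Y) \le F(zw)e^{-q\omega(v)/2}$. Consequently, \eqref{eq_exact} holds provided that
\begin{equation}
\label{eq_scalar}
\log\frac{F(zw)}{F(z)} \le \frac{q}{2}\,\omega(v) \quad \hbox{for all } v \ge 0, \qquad w = (1+v^2/d)^{1/2}.
\end{equation}

Both sides of \eqref{eq_scalar} vanish at $v=0$, and their derivatives are $\mcalE(zw)\,v/(dw^2)$ and $qv/[2(1+v)]$. By \eqref{eq_elasticity}, it suffices to show that $2(m+zw)(1+v)/w^2 \le qd$. Put $\chi = (d+1)^{1/2}$. Then $(1+v)/w \le \chi$ by the Cauchy--Schwarz inequality, and
$$
(\chi+1)w^2 - 2(1+v) = \frac{(v-\chi+1)^2}{\chi-1} \ge 0.
$$
Therefore, by \eqref{eq_condition},
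$$
\frac{2(m+zw)(1+v)}{w^2} \le (m+2z)(\chi+1) \le q(\chi^2-1) = qd,
$$
as required.
$\Box$

\bigskip

\noindent
\textit{Proof of Theorem \ref{th_rectangle}}:
(i) The reduction to \eqref{eq_scalar} did not use \eqref{eq_condition}, so we need only verify \eqref{eq_scalar} with $q=1$. There is a constant $\eta<1$ such that, for large $d$,
$$
m + 2m^{1/2} \le \eta\beta_3d^{1/2}, \qquad z + 2m^{1/2} \le \tfrac12\eta d^{1/2}.
$$
Write $s = v/d^{1/2}$, so that $w = (1+s^2)^{1/2}$. By \eqref{eq_elasticity},
$$
\log\frac{F(zw)}{F(z)} = \int_1^w\frac{\mcalE(zx)}{x}\dd x \le \eta d^{1/2}J(s), \qquad J(s) = \int_1^w\max\Big\{\frac{\beta_3}{x},\frac12\Big\}\dd x.
$$
If $w \le 2\beta_3$, then $J(s) = \tfrac12\beta_3\log(1+s^2) \le s/2$ by the definition of $\beta_3$. If $w > 2\beta_3$, then $J'(s) = s/(2w) < 1/2$. So $J(s) \le s/2$ for all $s$. Also $J(s) \le \beta_3(w-1) \le \beta_3s^2/2$. Hence
$$
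2\log\frac{F(zw)}{F(z)} \le \min\{\eta v,\ \beta_3d^{-1/2}v^2\}.
$$
Choose $v_0$, depending only on $\eta$, such that $\omega(v) \ge \eta v$ for $v \ge v_0$. For $v \le v_0$ we have $\omega(v) \ge v^2/[2(1+v_0)]$, which is at least $\beta_3d^{-1/2}v^2$ for large $d$. This proves \eqref{eq_scalar}.

(ii) Fix $s>0$, and let $\Sigma$ be the positive multiple of $I_d + sd^{1/2}P_1$ that has norm $\rho$. For the two choices of $F$, the expectation $\E\,F(X'\Sigma X)$ equals $R_m(\Sigma)$ and $\tr[\Sigma\,\nabla R_m(\Sigma)] \le \rho\|\nabla R_m(\Sigma)\|$, respectively. So it suffices to show that $\E\,F(X'\Sigma X) > F(z)$.

On the event $X_1^2 \ge sd^{-1/2}$, we have $X'\Sigma X \ge zw_d$, where
$$
w_d = \frac{1+s^2}{(1+s^2+2sd^{-1/2})^{1/2}} \to (1+s^2)^{1/2}.
$$
By \eqref{eq_tail} and the lower bound in \eqref{eq_elasticity},
$$
\log\frac{\E\,F(X'\Sigma X)}{F(z)} \ge \max\{m\log w_d,\ z(w_d-1)\} - \big(\tfrac12s+o(1)\big)d^{1/2}.
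$$
If $\liminf m/d^{1/2} > \beta_3$, then the right-hand side is eventually positive when $s$ is the minimizer in \eqref{eq_constants}. If $\liminf z/d^{1/2} = \liminf\rho/d > 1/2$, then it is eventually positive when $s$ is a sufficiently large constant.
$\Box$

\subsection{The proofs of (\ref{eq_D_bounds}), (\ref{eq_Laplace}), (\ref{eq_tail}), and (\ref{eq_elasticity})}

\begin{lemma}
\label{lem_D}
The inequalities \eqref{eq_D_bounds} hold, $D((k^p)) = \beta_1\alpha^2k^2/p$, and the two expressions for $\beta_3$ in \eqref{eq_constants} agree.
\end{lemma}

\noindent\textit{Proof.}\ \
Put $u_j = \alpha\kappa_jt_j$. By the convexity of the exponential function,
$$
\Gamma_\kappa(t) \le \sum_j\frac{\kappa_j}{n}e^{2g(u_j)} \le 1 + \beta_1\sum_j\frac{\kappa_j}{n}u_j^2 \le 1 + \frac{\beta_1\alpha^2\kappa_1^3}{n}\|t\|^2.
$$
For $\kappa = (k^p)$, equality holds throughout when $t$ has $p$ entries and each $u_j$ is the maximizer defining $\beta_1$. For the lower bound, take $t = (t_1)$ and use $\Gamma_\kappa(t) - 1 \ge 2\kappa_1g(u_1)/n$.

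Let $v_1 \simeq 0.2032$ be the unique root in $(0,1)$ of the equation $v = e^{2v-2}$. Substituting $v = 1/u$ gives $\beta_1 = \max_{0<v\le1}(e^{2v-2}-v^2) = v_1(1-v_1)$. The function $s/\log(1+s^2)$ tends to infinity at $0$ and at $\infty$, and it is stationary only when $\log(1+s^2) = 2s^2/(1+s^2)$, i.e., when $1/(1+s^2) = v_1$. Its value there is $[4v_1(1-v_1)]^{-1/2}$.
$\Box$

\begin{lemma}
\label{lem_Haar}
The inequalities \eqref{eq_Laplace} and \eqref{eq_tail} hold.
\end{lemma}

\noindent\textit{Proof.}\ \
By invariance, we may take $W$ to be diagonal with decreasing entries. Then $W$ is a convex combination of $0,P_1,\ldots,P_d$, so by H\"older's inequality it suffices to prove \eqref{eq_Laplace} for $W = P_j$. Let $G$ be a $d \times j$ standard normal matrix. In the polar decomposition $G = V(G^*G)^{1/2}$, the matrix $V$ is distributed as the first $j$ columns of $H$ and is independent of $G^*G$. Since $\E(G^*G) = dI_j$, we have $\E(GG^*\mid V) = dVV^*$. By Jensen's inequality,
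$$
\E\exp\Big(\frac{d}{\alpha}\tr(BVV^*)\Big) \le \E\exp\Big(\frac1\alpha\tr(BGG^*)\Big) = [\det(I_d-B)]^{-j/\alpha}.
$$

For \eqref{eq_tail}, let the dimension be $j$, where $2 \le j \le d$; the case $j=1$ is trivial. In the complex case the probability equals $(1-y)^{j-1}$. In the real case $|x_1|$ has density proportional to $(1-s^2)^{(j-3)/2}$ on $(0,1)$, so
$$
\Prob(x_1^2 \ge y) \ge \E\big(|x_1|\,1_{\{x_1^2\ge y\}}\big) = (1-y)^{(j-1)/2}\,\E|x_1|,
$$
and $\E|x_1| \ge \E\,x_1^2 = 1/j$.
$\Box$

\begin{lemma}
\label{lem_f}
For $m \ge 0$ the function $f_m$ is log-concave on $(0,\infty)$, and for $m \ge 1$ the inequalities \eqref{eq_elasticity} hold.
\end{lemma}

\noindent\textit{Proof.}\ \
Let $\mcalE_m(s) = sf_m'(s)/f_m(s)$. Then $\mcalE_0(s) = s$ and, for $m \ge 1$,
\begin{equation}
\label{eq_Em}
\mcalE_m(s) = s + m\,\frac{s^m/m!}{f_m(s)}.
\end{equation}
Since $f_m(s)/s^{m-1}$ is increasing, $\mcalE_m(s)/s$ is nonincreasing, which is log-concavity. By \eqref{eq_Em}, $s \le \mcalE_m(s) \le s+m$.

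Next, $\mcalE_m(s)$ and $s\mcalE_m'(s)$ are the mean and variance of a Poisson variable with parameter $s$, conditioned to be at least $m$. Thus $\mcalE_m(s) \ge m$ and, on differentiating \eqref{eq_Em},
$$
0 \le s\mcalE_m'(s) = s - (\mcalE_m(s)-s)(\mcalE_m(s)-m).
$$
If $\mcalE_m(s) > \max\{m,s\}+m^{1/2}$ with $m \ge 1$, then the last product would exceed $m^{1/2}(m^{1/2}+|s-m|) \ge s$, which is impossible. Hence $\mcalE_m(s) \le \max\{m,s\}+m^{1/2}$. As $\mcalE$ is either $\mcalE_m$ or $1+\mcalE_{m-1}$, we obtain \eqref{eq_elasticity}.
$\Box$

\end{document}
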